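# The best symmetric channel for regular Gallager codes of large connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief-propagation (BP) decoding of regular low-density parity-check codes is studied over the whole class of binary-input output-symmetric channels. For the Gallager code with column weight $C$ and row weight $K$, the largest channel entropy that BP can correct is determined up to a factor $1+o(1)$ as $C\to\infty$, uniformly in $K>C$. Its ratio to Shannon's limit tends to one exactly when $C\to\infty$ and $C=o(\log K)$. In this high-rate regime a regular code approaches Shannon's limit, even with one-bit messages, over a channel that depends on the code. At fixed rate and large connectivity, the binary symmetric channel is asymptotically the best channel and the erasure channel is asymptotically the worst. The noise-overlap diagram is also shown not to be universal. For sufficiently large connectivities, suitable channels give Gallager codes arbitrarily many spinodal points, and give MacKay-Neal codes arbitrarily many saddle-point solutions besides the ferromagnetic and paramagnetic ones.

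## I. INTRODUCTION

We ask how far the choice of channel can change the iterative decoding of a regular low-density parity-check (LDPC) code. Tanaka and Saad [1] showed that a binary-input output-symmetric (BIOS) channel enters the statistical mechanics of these codes as the distribution of a random field. They found the same qualitative behavior for the binary symmetric channel (BSC) and for Gaussian and Laplace noise, and interpreted this as universality. In their examples the Gallager code has one spinodal point, well below Shannon's limit, and MacKay-Neal (MN) codes with $K\ge3$ have only ferromagnetic and paramagnetic stable solutions. It was later conjectured that the performance of an LDPC code depends essentially only on the mutual information of the channel [2].

Rigorous bounds on the dependence on the channel are given in [3, 4]. At fixed rate the BP threshold is known to vanish as the connectivities grow [5, 6]. Several successive transitions are known to occur for irregular codes [7, 8]. Work on reaching capacity with BP fixes the channel and changes the code, either by irregularity [9] or by spatial coupling [6]. Kudekar and Urbanke [10] describe Mergen's recent irregular construction for all BIOS channels, and prove that codes with regular checks cannot reach capacity under BP on any fixed non-erasure channel.

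Here the code stays regular and the field distribution is optimized. We show that, as $C\to\infty$, the largest noise entropy (in nats) that BP corrects with the $(C,K)$-Gallager code is

$$
\frac{1+o(1)}{K}\int_0^\infty\min\bigl\{\log K,\;C\,e^{-2\kappa}\log\coth\kappa\bigr\}\,d\kappa .
$$

When also $C=o(\log K)$, this is asymptotic to Shannon's limit $(C/K)\log2$. The same estimates identify the worst channel at fixed rate, and yield channels for which the diagrams of [1] do not hold at large connectivity. Our upper estimate is built on Gallager's recursion for hard decisions [11]. The optimal channel makes decoding marginal at every stage. This idea comes from the design of erasure codes [9] and from power allocation for superposition codes [12].

Section II fixes the notation. Section III reduces the saddle-point equations at large connectivity to a comparison of two curves. The results are stated and proved in Section IV, and Section V concludes.

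## II. THE GENERAL FRAMEWORK

### A. Symmetric channels

Up to equivalence, a BIOS channel $W$ is the distribution of a number $p\in[0,1/2]$. The channel draws $p$, flips the input with probability $p$, and reports the result together with $p$. In terms of the field $h$ of [1], $p=1/(1+e^{2|h|})$. With $H_2$ the binary entropy in nats, put

$$
e(W)=\mathbb E\,p,\qquad e_\tau(W)=\mathbb E\min(p,\tau),\qquad H(W)=\mathbb E\,H_2(p),\qquad B(W)=\mathbb E\,2\sqrt{p(1-p)} .
$$

The capacity is $\log2-H(W)$. Distributions of BP messages are also BIOS channels. We write $\circledast$ for combining independent observations of one bit, under which fields add. We write $\boxplus$ for observing a parity, under which the values $1-2p$ multiply.

We use the following standard facts [13, Ch. 4].

- Both operations are weakly continuous and preserve the order of degradation. The four functionals above do not decrease under degradation.
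- If $e(W)\le q\le1/2$, then $\mathrm{BSC}(q)$ is a degraded version of $W$. Also, $W$ is a degraded version of the binary erasure channel (BEC) with erasure probability $2e(W)$.
- $B$ is multiplicative under $\circledast$ and subadditive under $\boxplus$, and $2e\le B$.

### B. Gallager code

The $(C,K)$-Gallager code has $M$ bits, each in $C$ checks, and each check contains $K$ bits. Its design rate is $R=1-C/K$, where $3\le C<K$. The saddle-point equations of [1], which are also the fixed-point equations of density evolution, read $\pi=T\pi$ with

$$
\hat\pi=\pi^{\boxplus(K-1)},\qquad T\pi=W\circledast\hat\pi^{\circledast(C-1)} . \tag{1}
$$

Let $\pi_0$ be the useless channel $p=1/2$, and let $\pi_{t+1}=T\pi_t$, so that $\pi_1=W$. This sequence improves monotonically and converges to a solution $\pi_\infty$. It describes BP on a random code when first $M\to\infty$ and then $t\to\infty$ [13]. The overlap reached by BP is $m=1-2e(\pi_\infty\circledast\hat\pi_\infty)$, and a *spinodal point* is a discontinuity of $m$ as a function of the noise level.

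We say that BP *succeeds* if $e(\pi_\infty)=0$, and define

$$
H_{\max}=\sup\{H(W):\text{BP succeeds}\},\qquad H_{\min}=\inf\{H(W):\text{BP fails}\}.
$$

If BP succeeds, the entropy $MH(W)$ of the flips exceeds the entropy of the syndrome by at most $o(M)$. This gives the bound [11, 14]

$$
H(W)\le\frac CK\,H_2\!\left(\frac{1-(1-2e(W))^K}{2}\right)\le\frac CK\log2 . \tag{2}
$$

The last expression is Shannon's limit. We measure closeness to it by the ratio of $H(W)$ to $(C/K)\log 2$.

### C. MN code

In the $(K,C,L)$-MN code each check contains $K$ message bits and $L$ noise bits, of connectivities $C$ and $L$ respectively. The rate is $K/C$. For unbiased messages, the saddle-point equations of [1] ask for a fixed point of the map $(\pi,\rho)\mapsto(\pi',\rho')$ given by

$$
\begin{aligned}
\hat\pi&=\pi^{\boxplus(K-1)}\boxplus\rho^{\boxplus L}, & \pi'&=\hat\pi^{\circledast(C-1)},\\
\hat\rho&=\pi^{\boxplus K}\boxplus\rho^{\boxplus(L-1)}, & \rho'&=W\circledast\hat\rho^{\circledast(L-1)} .
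\end{aligned} \tag{3}
$$

The ferromagnetic solution has $e(\rho)=0$, and the paramagnetic solution has $e(\pi)=1/2$.

## III. ANALYSIS

Throughout this section $C$ exceeds an absolute constant and $K\ge C$ is arbitrary. All estimates are uniform in $K$ and $W$. We set

$$
\Lambda=\log C,\qquad a=\Lambda^{-1/4},\qquad b=\Lambda^{3/4},\qquad \delta=\Lambda^{-2},\qquad \tau=\Lambda^{-8}.
$$

### A. The two curves

Call $\ell=\log(1/p)$ the *reliability* of a received bit. The *profile* of the channel is

$$
N(x)=K\,\mathbb E\bigl[p\,\mathbf 1\{\ell>x\}\bigr],\qquad x\ge0 .
$$

It is the mean number of flipped bits in a check whose reliability exceeds $x$. Since $p\ell\le H_2(p)\le p\ell+p$, we have

$$
N(0)=Ke(W),\qquad N(x)\le Ke^{-x},\qquad 0\le KH(W)-\int_0^\infty N(x)\,dx\le N(0). \tag{4}
$$

Conversely, let $N$ be nonincreasing, right-continuous, constant on $[0,\log2]$ and zero from $x_1$ on. If $N(0)e^{x_1}\le K$, then $N$ is a profile. Indeed, give $\ell$ the distribution $-K^{-1}e^x\,dN(x)$ and put the remaining mass at $p=0$.

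The second curve belongs to the code. A check containing a Poisson number of errors with mean $\kappa$ is violated with probability $q(\kappa)=(1-e^{-2\kappa})/2$. The mean log-likelihood ratio of $\mathrm{BSC}(q(\kappa))$ is

$$
g(\kappa)=e^{-2\kappa}\log\coth\kappa=2\sum_{j\ge1}\frac{e^{-4j\kappa}}{2j-1}=\frac{d}{d\kappa}H_2(q(\kappa)).
$$

Thus $g$ is a decreasing bijection of $(0,\infty)$ with integral $\log2$. Its inverse $G$ satisfies

$$
\frac14\log\frac2y\le G(y)\le\frac14\log\Bigl(1+\frac2y\Bigr),\qquad G(y)\le\tanh^{-1}(e^{-y}). \tag{5}
$$

The first pair of bounds follows from the series, and the last from $g(\kappa)\le\log\coth\kappa$. Put

$$
\eta(y)=\int_0^yG(z)\,dz .
$$

This function is concave and strictly increasing, with $\eta(\infty)=\log2$ and $\eta(y)\sim\frac y4\log\frac1y$ as $y\to0$.

The estimates below make the following picture precise. When $\kappa$ errors per check remain, a bit receives from its checks a total log-likelihood ratio close to

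$$
\mu=\mu(\kappa)=(C-1)g(\kappa).
$$

A flipped bit is corrected if its reliability is below $\mu$. One iteration therefore replaces $\kappa$ by about $N(\mu(\kappa))$, and BP succeeds when $N(x)$ lies below $G(x/C)$.

### B. One iteration

Let $S$ be the sum of $C-1$ independent log-likelihood ratios of $\mathrm{BSC}(q(\kappa))$, taken in favor of the true input. Its mean is $\mu$. The appendix shows that

$$
\mathbb E\,e^{-sS}\le e^{-s(1-s)\mu}\qquad\text{for all real }s. \tag{6}
$$

By Markov's inequality, $\Pr(S>\mu+y)\le e^{-y^2/4\mu}$ for $y>0$.

**Lemma 1.** *Let $\kappa>0$.*

*(a) If $\kappa\le2\Lambda$ and $Ke(\pi)\le(1-\delta)\kappa$, then $e(\pi^{\boxplus(K-1)})\le q(\kappa)$.*

*(b) If $e(\hat\pi)\le q(\kappa)$, then*

$$
Ke\bigl(W\circledast\hat\pi^{\circledast(C-1)}\bigr)\le N((1-a)\mu)+\bigl[N(0)-N((1-a)\mu)\bigr]e^{-a^2\mu/4}.
$$

*Proof.* (a) We have $2e(\pi)\le4\Lambda/C\le\delta$. Hence $-\log(1-2e(\pi))\le2e(\pi)/(1-\delta)\le2\kappa/K$, and so $(1-2e(\pi))^{K-1}\ge e^{-2\kappa}$.

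(b) Degrade $\hat\pi$ to $\mathrm{BSC}(q(\kappa))$. Given $p$, the optimal decision is wrong with probability

$$
p\,\mathbb E\min\Bigl\{1,\frac{1-p}{p}e^{-S}\Bigr\}\le p\,\mathbb E\min\{1,e^{\ell-S}\}.
$$

This is always at most $p$. If $\ell\le(1-a)\mu$, use $\min(1,z)\le z^{a/2}$ and (6) with $s=a/2$. The bound becomes $pe^{-a^2\mu/4}$. Now average over $p$. ∎

**Lemma 2.** *If $\kappa\ge\delta$ and $Ke_\tau(\pi)\ge(1+2\delta)\kappa$, then*

$$
Ke_\tau(T\pi)\ge(1-\delta)\,N\bigl((1+a)\mu+b\bigr).
$$

*Proof.* Let $p_1,\dots,p_{K-1}$ be independent samples of $\pi$, and put $Z=\sum_j\min(p_j,\tau)$. The outgoing check message has $1-2\hat p=\prod_j(1-2p_j)\le e^{-2Z}$. Therefore $\hat p\ge q(\kappa)$ whenever $Z\ge\kappa$.

The mean $\nu$ of $Z$ is at least $(1-1/C)(1+2\delta)\kappa\ge(1+\delta)\kappa$. Chernoff's lower-tail bound for independent summands in $[0,\tau]$ gives

$$
\Pr(Z<\kappa)\le\exp\Bigl(-\frac{(\nu-\kappa)^2}{2\tau\nu}\Bigr)\le\exp\Bigl(-\frac{\delta^3}{4\tau}\Bigr)=e^{-\Lambda^2/4}\le C^{-2}.
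$$

So $\hat\pi$ is a degraded version of the channel that is noiseless with probability $C^{-2}$ and equals $\mathrm{BSC}(q(\kappa))$ otherwise. With probability at least $1-1/C$, none of $C-1$ uses of this channel is noiseless. Thus

$$
e_\tau(T\pi)\ge(1-1/C)\,e_\tau(V),\qquad V=W\circledast\mathrm{BSC}(q(\kappa))^{\circledast(C-1)} .
$$

Let $p'$ be the posterior error probability of $V$. Then $e_\tau(V)\ge\mathbb E[p'\mathbf 1\{p'\le\tau\}]$. The right side is the probability that the optimal decision is wrong and $p'\le\tau$.

Put $x=(1+a)\mu+b$. Suppose that $W$ flips the bit, that $\ell>x$, and that $S\le x-b/2$. The posterior odds of the true input are then at most $2e^{S-\ell}\le2e^{-b/2}\le\tau$. Hence the decision is wrong and $p'\le\tau$.

The first two conditions hold together with probability $N(x)/K$. The third is independent of them. Since $(a\mu+b/2)^2\ge2ab\mu$, it fails with probability at most $e^{-ab/2}$. Finally, $ab=\sqrt\Lambda$, and $(1-1/C)(1-e^{-\sqrt\Lambda/2})\ge1-\delta$. ∎

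We also need a bound on the total number of errors per check.

**Lemma 3.** *If BP succeeds, then $N(0)\le(\frac12+o(1))\Lambda$ as $C\to\infty$. In particular $N(0)\le\Lambda$.*

*Proof.* Suppose that $2(1-1/\Lambda)(K-1)e(W)\ge\Lambda+\log\Lambda$. If $e(\pi)\ge(1-1/\Lambda)e(W)$, then

$$
1-2e(\hat\pi)\le e^{-2(K-1)e(\pi)}\le\frac1{C\Lambda}.
$$

Upgrade $\hat\pi$ to the BEC with the same $e$. All $C-1$ incoming messages are then erased with probability at least $1-1/\Lambda$, so $e(T\pi)\ge(1-1/\Lambda)e(W)$. By induction from $\pi_0$, BP fails. ∎

### C. Criterion for decoding

Write $C'=(1-a)(C-1)$.

**Proposition 4.** *(i) If BP succeeds, then for every $x>b$,*

$$
N(x)\le(1+4\delta)\max\Bigl\{\delta,\;G\Bigl(\frac{x-b}{(1+a)C}\Bigr)\Bigr\}.
$$

*(ii) If $N$ is constant on $[0,b]$ and $N(x)\le(1-3\delta)G(x/C')$ for all $x>0$, then BP succeeds. Moreover, $e(\pi_{t+1})\le(1-\delta)e(\pi_t)$ for $t\ge1$.*

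*Proof.* (i) Let $\kappa$ be the maximum in the statement, so that $(1+a)\mu(\kappa)+b\le x$. Suppose that $N(x)>(1+4\delta)\kappa$. Then $\kappa\le\Lambda$ by Lemma 3. By Lemma 2, $T$ preserves the condition $Ke_\tau(\pi)\ge(1+2\delta)\kappa$. This condition holds for $\pi_0$, because $K\tau\ge2\Lambda$. Since $e\ge e_\tau$, BP fails, which is a contradiction.

(ii) By (5), $N(0)=N(b)\le\Lambda$, so $Ke(\pi_t)\le\Lambda$ for $t\ge1$. If $e(\pi_t)=0$ there is nothing to prove. Otherwise put $\kappa=Ke(\pi_t)/(1-\delta)$. Since $G((1-a)\mu/C')=\kappa$, Lemma 1 gives

$$
Ke(\pi_{t+1})\le(1-3\delta)\kappa+r .
$$

Here $r=0$ if $\mu\le b$, and $r\le\Lambda e^{-a^2\mu/4}$ otherwise. We claim that $r\le\delta\kappa$, and may assume $\mu>b$.

- If $\kappa\ge1/\Lambda$, then $a^2\mu\ge\Lambda^{1/4}$ gives $r\le\Lambda^{-3}\le\delta\kappa$.
- If $\kappa<1/\Lambda$, then $g(\kappa)\ge\frac12\log(1/\kappa)$. Hence $r\le\Lambda\kappa^{a^2(C-1)/8}\le\Lambda\kappa^4\le\delta\kappa$.

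Thus $Ke(\pi_{t+1})\le(1-2\delta)\kappa\le(1-\delta)Ke(\pi_t)$. ∎

The proof of (ii) uses only the error probability of $\pi_t$. It therefore also applies to the decoder in which each bit sends each check only its most probable value, given the channel output and the parities from its other checks. This is Gallager's hard-decision algorithm [11], with a voting threshold that depends on the reliability of the bit.

### D. Staircase channels

Fix $n$. In this subsection $C\to\infty$, and the estimates may depend on $n$. Put

$$
\kappa_i=\frac14\log\frac C\Lambda+i,\qquad \ell_i=\mu(\kappa_i).
$$

The series for $g$ gives, for bounded $u$,

$$
\mu(\kappa_0+u)=(2+o(1))\,e^{-4u}\Lambda . \tag{7}
$$

Given heights $0=N_0<N_1<\dots<N_n\le\Lambda$, let $N(x)=N_i$ when exactly $i$ of the numbers $\ell_1,\dots,\ell_n$ exceed $x$. Since $\Lambda e^{\ell_1}\le C$, this is the profile of a channel with finitely many outputs. We call it a *staircase channel*.

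**Lemma 5.** *For a staircase channel the following hold, uniformly in the heights.*

*(a) Let $1\le j\le n+1$. If $e(\hat\pi)\le q(\kappa_j-0.04)$, then $Ke(W\circledast\hat\pi^{\circledast(C-1)})\le N_{j-1}+o(1)$. In particular, $Ke(\pi)\le\kappa_j-0.05$ implies $Ke(T\pi)\le N_{j-1}+o(1)$.*

*(b) Let $1\le j\le n$. If $Ke_\tau(\pi)\ge\kappa_j+0.05$, then $Ke_\tau(T\pi)\ge N_j-o(1)$.*

*Proof.* Note that $\delta\Lambda\to0$. For (a), apply Lemma 1 with $\kappa=\kappa_j-0.04$. By (7), $(1-a)\mu\ge\ell_j$ and $\Lambda e^{-a^2\mu/4}\to0$. For (b), apply Lemma 2 with $\kappa=\kappa_j+0.04$. By (7), $(1+a)\mu+b<\ell_j$. ∎

## IV. RESULTS

### A. Gallager code

#### 1. The best channel

**Theorem 1.** *As $C\to\infty$, uniformly in $K>C$,*

$$
H_{\max}=\Bigl(1+O\bigl((\log C)^{-1/4}\bigr)\Bigr)\,\frac CK\,\eta\Bigl(\frac{\log K}{C}\Bigr).
$$

*The right side is attained, to this accuracy, by the hard-decision decoder of Section III C.*

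*Proof.* Put $\Gamma=C\eta(\log K/C)$. Exchanging the two axes shows that $\Gamma$ is the integral displayed in the introduction. By (5) and concavity,

$$
\Gamma\ge\Lambda\,G(\Lambda/C)\ge\Lambda^2/5,\qquad \Gamma\ge\eta(1)\min(C,\log K). \tag{8}
$$

In particular $b\Lambda=O(a\Gamma)$.

For the lower bound, put $x_1=\log K-\log\Lambda$ and

$$
N(x)=(1-3\delta)\,G\Bigl(\frac{\max(x,b)}{C'}\Bigr)\,\mathbf 1\{x<x_1\}. \tag{9}
$$

Since $N(0)\le\Lambda$, we have $N(0)e^{x_1}\le K$, so (9) is the profile of a channel $W$. Decoding succeeds by Proposition 4(ii). By (4),

$$
KH(W)\ge(1-3\delta)\bigl[C'\eta(x_1/C')-C'\eta(b/C')\bigr].
$$

Monotonicity and concavity of $\eta$ give

$$
C'\eta(x_1/C')\ge\frac{C'}{C}\,\frac{x_1}{\log K}\,\Gamma=(1-O(a))\,\Gamma .
$$

By (5), $C'\eta(b/C')\le\frac14\int_0^b\log(1+2C/x)\,dx=O(b\Lambda)$. Hence $KH(W)\ge(1-O(a))\Gamma$.

For the upper bound, let BP succeed on $W$. If $\log K\ge C\Lambda$, the last bound in (5) gives $\Gamma\ge C\eta(\Lambda)=C\log2-O(1)$, and (2) finishes the proof.

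Suppose instead that $\log K<C\Lambda$. Then (8) gives $\delta\log K=O(\Gamma/\Lambda)$. Split the integral in (4) at $b$ and at $\log K$. Use Lemma 3 on the first part, Proposition 4(i) on the second, and $N(x)\le Ke^{-x}$ on the third. The result is

$$
KH(W)\le(b+1)\Lambda+(1+4\delta)\bigl[(1+a)\Gamma+\delta\log K\bigr]+1=(1+O(a))\,\Gamma . \qquad∎
$$

Rounding (9) down to a step function gives equally good channels with finitely many outputs.

**Corollary.** *Along a sequence of pairs $3\le C<K$, the ratio of $H_{\max}$ to Shannon's limit tends to one if and only if $C\to\infty$ and $C/\log K\to0$.*

*Proof.* When $C\to\infty$, the ratio is $(1+o(1))\,\eta(\log K/C)/\log2$. This tends to one exactly when $\log K/C\to\infty$.

It remains to exclude subsequences with $C$ fixed. Concavity of $H_2$ gives $H(W)\ge2e(W)\log2$, so success implies $2e(W)\le C/K$ by (2). Hence

$$
(1-2e(W))^K\ge(1-C/K)^K\ge(C+1)^{-(C+1)} .
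$$

The first inequality in (2) now keeps the ratio away from one. ∎

The two familiar channels behave quite differently in the regime $C\to\infty$, $C=o(\log K)$. On the BEC, Lemma 3 bounds the ratio by $O(\Lambda/C)$. On $\mathrm{BSC}(p)$, Lemma 3 and (2) give $Kp\log(K/\Lambda)\le C\log2$. Thus $Kp\to0$, and by (2) the ratio again tends to zero. The same code therefore corrects almost all of the entropy that Shannon allows on the channel (9), and a vanishing fraction of it on the BSC or the BEC.

#### 2. Fixed rate

**Theorem 2.** *Let $C\to\infty$ with $K>C$ and $\log K=C^{o(1)}$, as is the case at any fixed rate. Then*

$$
H_{\min}\sim\frac{\log2\,\log C}{K},\qquad H_{\max}\sim\frac{\log C\,\log K}{4K}.
$$

*The first value is attained asymptotically by the BEC, and the second by the BSC.*

*Proof.* The formula for $H_{\max}$ follows from Theorem 1, because $\log(C/\log K)\sim\Lambda$. Take the BSC with

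$$
Kp=(1-3\delta)\,G(\log K/C')\sim\Lambda/4 .
$$

Its reliability $\ell$ lies in $(b,\log K)$, and $\ell\sim\log K$. Proposition 4(ii) applies, and $KH\ge Kp\ell\sim\frac14\Lambda\log K$.

On the BEC we have $H=2e\log2$, so Lemma 3 gives $KH_{\min}\le(1+o(1))\Lambda\log2$.

For the reverse bound we use the usual Bhattacharyya estimate. Fix $\gamma\in(0,1)$, and let $W$ be any channel with $KH(W)\le(1-\gamma)\Lambda\log2$. Since $H_2(p)\ge4p(1-p)\log2$, the quantity $\theta=\mathbb E(1-2p)^2$ is at least $1-(1-\gamma)\Lambda/K$. Hence $\theta^{K-1}\ge C^{-1+\gamma/2}$ for large $C$. Jensen's inequality gives $B(\hat\pi_1)\le(1-\theta^{K-1})^{1/2}$, and therefore

$$
B(\pi_2)\le\exp(-C^{\gamma/2}/4)\le K^{-3}.
$$

Whenever $B(\pi)\le K^{-3}$, we have $B(T\pi)\le(KB(\pi))^{C-1}\le B(\pi)/K$. So BP succeeds. ∎

Thus, at a fixed rate, the entropy at which BP breaks down varies between channels by a factor that grows like $\log C$. Table I summarizes the three regimes.

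**Table I.** The best channel for the $(C,K)$-Gallager code as $C\to\infty$.

| Regime | $KH_{\max}$ | Ratio to Shannon's limit | A best channel |
|---|---|---|---|
| fixed rate | $\frac14\log^2C$ | $0$ | BSC |
| $\log K/C\to y\in(0,\infty)$ | $C\eta(y)$ | $\eta(y)/\log2$ | Eq. (9) |
| $\log K/C\to\infty$ | $C\log2$ | $1$ | Eq. (9) |

#### 3. The number of spinodal points

Given $W$ and a noise level $d\in[0,1]$, let $W_d$ act as $W$ with probability $d$ and be noiseless otherwise. The receiver is told which case occurred. This family is ordered by degradation, and $W_d$ has profile $dN(x)$.

**Theorem 3.** *For every $n$ there is a $C_0$ such that, whenever $K>C\ge C_0$, some channel $W$ with finitely many outputs gives the $(C,K)$-Gallager code at least $n$ spinodal points along the family $W_d$.*

*Proof.* Take the staircase channel with heights $N_j=\kappa_0+n+j/2$ for $1\le j\le n$. For each $1\le i\le n$ consider the window

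$$
d=1-\frac{n-i/2+u}{\kappa_0},\qquad |u|\le0.1 .
$$

These $n$ windows are disjoint and lie in $(0,1)$. In the $i$th window, $W_d$ is a staircase channel with heights

$$
dN_j=\kappa_0+\frac{i+j}{2}-u+o(1),\qquad 1\le j\le n.
$$

Let $k=Ke(\pi_\infty)$. We prove three facts about $k$.

First, suppose that $k\le\kappa_i-0.05$. Lemma 5(a), applied to the fixed point, gives $k\le dN_{i-1}+o(1)<\kappa_i-0.3$. So $k$ avoids the interval $[\kappa_i-0.3,\,\kappa_i-0.05]$ throughout the window.

Second, let $u=0.1$. Then $dN_j\le\kappa_j-0.1+o(1)$ for all $j\ge i$. Start from $k\le dN_n$ and apply Lemma 5(a) with $j=n,n-1,\dots,i$ in turn. This gives $k<\kappa_i-0.3$.

Third, let $u=-0.1$. Then $dN_i=\kappa_i+0.1+o(1)$. By Lemma 5(b), $T$ preserves the condition $Ke_\tau(\pi)\ge\kappa_i+0.05$, which holds for $\pi_0$. Hence $k\ge\kappa_i+0.05$.

To pass to the overlap, note that $1-2e(\hat\pi_\infty)\le e^{-k}$. Upgrading $\hat\pi_\infty$ to a BEC gives

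$$
(1-e^{-k})\,k\le K(1-m)/2\le k .
$$

For $k\ge\kappa_i-0.05$ the two sides differ by $o(1)$. Therefore $K(1-m)/2$ passes from below to above the interval $[\kappa_i-0.3,\,\kappa_i-0.1]$ without entering it. So $m$ is discontinuous in each of the $n$ windows. ∎

### B. MN code

The argument in [1] that MN codes saturate Shannon's limit assumes that the ferromagnetic and paramagnetic solutions are the only locally stable ones. For $K=L=3$, Kasai [15] has proved the conclusion without this assumption. At large connectivities, further solutions do exist.

**Theorem 4.** *For every $n$ there is an $L_0$ with the following property. If $L\ge L_0$, $C\ge L^2$ and $1\le K\le C$, then for some channel with finitely many outputs the map (3) has $n$ disjoint, weakly open, invariant sets, each containing a solution. None of these sets contains the ferromagnetic or the paramagnetic solution.*

*Proof.* Apply Section III with both Gallager connectivities equal to $L$. Thus $\Lambda=\log L$, profiles are normalized by $L$, and $T$ denotes the corresponding map (1). Take the staircase channel with heights $N_i=\kappa_i+1/2$. For $1\le i\le n$, let $U_i$ be the set of pairs $(\pi,\rho)$ with

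$$
Le_\tau(\rho)>\kappa_i+0.1,\qquad Le(\rho)<\kappa_i+0.9,\qquad Ke(\pi)<0.01 .
$$

These sets are open. They are disjoint because $e_\tau\le e$, and they exclude the two known solutions. Each is nonempty: take $\pi$ noiseless and $\rho=\mathrm{BSC}(N_i/L)$.

Let $F_i$ be defined by the same inequalities with equality allowed. We show that (3) maps $F_i$ into $U_i$. Put $\kappa=\kappa_{i+1}-0.04=\kappa_i+0.96$. On $F_i$,

$$
-L\log(1-2e(\rho))-K\log(1-2e(\pi))\le2(\kappa_i+0.9)+\frac{0.02}{0.98}+o(1)\le2\kappa .
$$

Hence $e(\hat\rho)$ and $e(\hat\pi)$ are both at most $q(\kappa)$. Lemma 5(a) gives $Le(\rho')\le\kappa_i+1/2+o(1)$.

Replacing $\pi$ by the noiseless channel turns $\rho'$ into $T\rho$, so $\rho'$ is a degraded version of $T\rho$. Lemma 5(b) then gives $Le_\tau(\rho')\ge\kappa_i+1/2-o(1)$.

Finally, (12) below with $s=1/2$ gives $B(\mathrm{BSC}(q(\kappa)))\le e^{-g(\kappa)/4}$, and (7) gives $g(\kappa)\ge1/L\ge C^{-1/2}$. Hence

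$$
Ke(\pi')\le C\exp\Bigl(-\frac{C-1}{4\sqrt C}\Bigr)=o(1). \tag{10}
$$

So (3) maps $F_i$ into $U_i$. The set $F_i$ is convex and weakly compact, and the map is continuous. By the Schauder–Tychonoff theorem there is a fixed point in $F_i$, and it lies in $U_i$. ∎

An iteration started in $U_i$ stays there, and so approaches neither of the two known solutions. This is the sense of stability that we prove. We do not prove linear stability of the individual solutions, and the theorem does not say which solution is thermodynamically dominant.

## V. CONCLUSIONS

At large connectivity, BP decoding of a regular Gallager code is governed by a comparison between the profile $N(x)$ of the channel and the curve $G(x/C)$ of the code. The whole area under this curve equals the syndrome entropy $C\log2$. A channel can use only the part with $x\lesssim\log K$, because bits of higher reliability are almost never flipped. This gives the largest correctable entropy, and shows that it approaches Shannon's limit exactly when $C\to\infty$ and $C=o(\log K)$. Profiles that cross the curve repeatedly produce additional spinodal points for Gallager codes and additional solutions for MN codes.

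The results are asymptotic, and the error terms decay slowly. They do not contradict the numerical findings of [1] for small connectivities and standard channels. The best channel for a particular small code, such as the $(3,6)$-Gallager code, is not determined here.

## APPENDIX: PROOF OF EQ. (6)

Put $\lambda=\log\coth\kappa$. One log-likelihood ratio $X$ of $\mathrm{BSC}(q(\kappa))$ equals $\pm\lambda$ with probabilities $e^{\pm\lambda/2}/(2\cosh(\lambda/2))$. Thus

$$
\mathbb EX=\lambda\tanh\frac\lambda2=g(\kappa),\qquad \mathbb E\,e^{-sX}=\frac{\cosh((1-2s)\lambda/2)}{\cosh(\lambda/2)} . \tag{11}
$$

The function $f(z)=\log\cosh\sqrt z$ is concave on $[0,\infty)$, since $f'(z)=\tanh\sqrt z/(2\sqrt z)$ is decreasing. Taking $z=\lambda^2/4$, we obtain for every real $s$

$$
\log\mathbb E\,e^{-sX}=f\bigl((1-2s)^2z\bigr)-f(z)\le-4s(1-s)\,zf'(z)=-s(1-s)\,g(\kappa). \tag{12}
$$

Multiplying by $C-1$ gives (6).
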